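\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
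\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Cover}{\textnormal{\textsc{Cover}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Lifted Subspace Pursuit: Finding All Block Sparse Solutions of Randomly Perturbed Systems with Long Blocks\\ at the Optimal Sampling Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Projected Subspace Pursuit and related methods are guaranteed to recover block $k$-sparse signals when the sampling matrix is nearly isometric on any $2k$ blocks. We show that, for long blocks and in the presence of a little randomness, efficient recovery needs neither near-isometry nor a unique solution. Take any $N\times GM$ matrix with $G$ blocks of size $M$ whose submatrices on $k$ blocks have norm at most $\kappa\sigma$, and add independent $\mathcal N(0,\sigma^2/N)$ noise to its entries. Assume that $kM\le(1-\varepsilon)N$ and $M\ge(2G)^C$, where $C$ is polynomial in $\kappa/\varepsilon$. We give a polynomial-time algorithm that, with high probability over the matrix, maps \emph{every} observation to a list containing \emph{all} of its block $k$-sparse representations. The size of the list is independent of the dimensions, and the guarantee is stable under arbitrary observation errors. The leading constant in the sampling rate is optimal, since no finite list exists when $kM>N$. The result extends to subexponential perturbations. Under the same condition on the block length, it covers correlated Gaussian designs of bounded condition number, and heterogeneous Gaussian, Bernoulli and Poisson blocks with nondegenerate parameters. The algorithm relaxes only the support of the signal, and the proof shows that every feasible point of this relaxation is close to having bounded rank.
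\end{abstract}

\section{Introduction}
In many regression problems a feature is a subspace rather than a single vector. A term of a differential equation with a varying coefficient contributes one column for each basis function \cite{GPIDENT}, and a person in a face database contributes one column for each photograph \cite{HLL}. Selecting a few such features leads to the problem
\begin{align}
\min_{\bc}\ \|\bA\bc-\by\|_2\quad\text{s.t.}\quad \bc\text{ has at most $k$ non-zero blocks},\label{eq:problem}
\end{align}
where $\bA=[\bF_1,\dots,\bF_G]$ and each block $\bF_g$ has size $N\times M$. Deciding whether the minimum is zero is NP-hard \cite{Natarajan}. Long blocks alone do not help: any instance $(\bA_0,\by_0)$ with $M=1$ can be replaced by $(\bA_0\otimes\bI_M,\by_0\otimes\be_1)$.

Efficient methods are therefore analyzed under conditions on $\bA$, most often a bound on the block restricted isometry constant $\delta_{M,k}$ \cite{EldarMishali}. He, Liu and Liu \cite{HLL} give the condition $\delta_{M,2k}<0.1188$ for Group Projected Subspace Pursuit (GPSP), a block version of subspace pursuit \cite{DaiMilenkovic} introduced in \cite{GPIDENT}. For $\ell_2/\ell_1$ minimization, the sharp condition is $\delta_{M,2k}<1/\sqrt2$ \cite{CaiZhang,ChenLi}. Two strongly correlated blocks are enough to violate either condition. The experiments in \cite{HLL} use matrices of just this kind, including Gaussian, Poisson and Bernoulli blocks with unequal means and variances. They raise the question of how far efficient recovery extends when the matrix is random but far from an isometry.

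Counting dimensions gives two limits. Every block $k$-sparse signal can be determined by its observation only if $N\ge2kM$ \cite[Appendix A]{HLL}. Below this value one can still ask for a short list of all solutions, as proposed for sparse approximation in \cite{AGNR}, and this is impossible once $N<kM$. Over large finite alphabets the analogous limit is attained efficiently by folded Reed--Solomon codes \cite{GuruswamiRudra}, whose algebraic structure is designed for decoding.

For matrices that are not designed, the published results we know are more restrictive. With i.i.d.\ Gaussian entries and long blocks, the guarantee that $\ell_2/\ell_1$ minimization recovers all signals asks for about $4kM(1-k/G)$ rows \cite{Stojnic}. This meets $2kM$ only at $k=G/2$, the case treated in \cite{SPH}. Message passing approaches $kM$ rows for long blocks \cite{DJM}, but for an i.i.d.\ matrix and a signal that is independent of it. For correlated designs, the sample size required by convex relaxations grows with the condition number \cite{RWY}, and for $M=1$ there is evidence that correlations can be costly for all efficient methods \cite{KKMR}.

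We show that the limit $N\approx kM$ can be reached in polynomial time, for all signals at once, in a model of smoothed analysis \cite{SpielmanTeng}. An adversary picks any matrix of bounded norm on $k$ blocks. Its entries receive independent noise of an arbitrarily small, fixed relative size. The adversary then sees the result and picks the observation. The algorithm sees neither the original matrix nor the noise. The main restriction is that $M$ must exceed a power of $G$, with an exponent that depends on the size of the noise and on the distance to the limit. Exhaustive search is not polynomial in this regime, since $k$ and $G$ may be fixed powers of $N$.

Our contributions, all under this restriction, are as follows.
\begin{itemize}
\item We introduce Lifted Subspace Pursuit (LSP). When $kM\le(1-\varepsilon)N$, it returns a list of bounded size that contains every block $k$-sparse solution and approximates every near-solution (Theorem~\ref{thm:main}).
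\item The best member of the list solves \eqref{eq:problem} within a constant factor for every $\by$. When $2kM\le(1-\varepsilon)N$, it recovers every block $k$-sparse signal stably (Corollary~\ref{cor:unique}). In the same model, $\ell_2/\ell_1$ minimization can fail with any prescribed multiple of $kM$ rows (Example~\ref{ex:convex}).
\item We obtain list recovery for heterogeneous Gaussian, Bernoulli and Poisson blocks of the types tested in \cite{HLL}, with nondegenerate parameters. We also obtain it for correlated Gaussian designs, where the required ratio $N/(kM)$ does not depend on the condition number (Corollary~\ref{cor:designs}).
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and recalls a concentration inequality. Section~\ref{sec:main} presents the algorithm, the results and an outline of the proof. Section~\ref{sec:relations} compares LSP with other methods, and Section~\ref{sec:conclusion} concludes. The detailed proofs are in the Appendix.

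\section{Preliminary}\label{sec:prelim}
\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\be_i$ for standard basis vectors. A vector $\bc\in\R^{GM}$ has blocks $\bc_1,\dots,\bc_G\in\R^M$. Its support is the set of indices of its non-zero blocks, and it is block $k$-sparse if there are at most $k$ of them. For $T\subseteq\{1,\dots,G\}$, the restrictions to the blocks in $T$ are $\bA_T$ and $\bc_T$. Column $j$ of $\bA$ lies in block $g(j)$. Running time counts real arithmetic operations, with a symmetric eigendecomposition charged cubic cost. Constants in $O(\cdot)$ are absolute.

\begin{definition}[Perturbed matrix]\label{def:model}
Let $\varepsilon\in(0,1)$, $\kappa\ge1$, $\sigma>0$ and $k\geq1$. A random matrix $\bA\in\R^{N\times GM}$ is \emph{$(k,\varepsilon,\kappa,\sigma)$-perturbed} if
\begin{align}
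\bA=\overline{\bA}+\frac{\sigma}{\sqrt N}\,\bP\bXi,
\end{align}
where
\begin{enumerate}
\item $\overline{\bA}$ is deterministic and $\|\overline{\bA}_T\|\le\kappa\sigma$ whenever $|T|\le k$;
\item the entries $\xi_{ij}$ of $\bXi$ are independent, with $\E\xi_{ij}=0$, $\E\xi_{ij}^2\ge1$ and $\E\exp(|\xi_{ij}|/\kappa)\le2$;
\item $\bP$ is a deterministic orthogonal projection and $kM\le\rank\bP-\varepsilon N$.
\end{enumerate}
\end{definition}
The main case is $\bP=\bI$, in which the last condition reads $kM\le(1-\varepsilon)N$. We allow a projection so that columns can be centered. Standard Gaussian entries qualify when $\kappa\ge2$. No lower bound is imposed on $\overline{\bA}$, so its blocks may vanish or repeat.

Throughout, we put
\begin{align}
m=\lfloor\varepsilon k/8\rfloor,\qquad \ell=k+3m,\qquad\text{so that}\qquad \ell\le 2k,\qquad\rank\bP-\ell M\ge\varepsilon N/2.\label{eq:ell}
\end{align}
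Supports of size at most $\ell$ are encoded by $\Omega=\{s\in\{0,1\}^G:\sum_gs_g\le\ell\}$, and we write $\bA_s=[s_1\bF_1,\dots,s_G\bF_G]$. Let $\mathcal P_d$ be the space of functions on $\Omega$ given by polynomials of degree at most $d$. Its dimension is at most $(G+1)^d$, whatever the value of $M$. We use the following moment relaxation \cite{Lasserre,Parrilo} of a probability distribution on $\Omega$.

\begin{definition}[Pseudo-expectation]\label{def:pe}
A \emph{pseudo-expectation of order $d$ with bound $\beta$} is a linear functional $\pE$ on $\mathcal P_{2d+2}$ with $\pE1=1$ and
\begin{align}
\pE[p^2]&\ge0&&\text{for all }p\in\mathcal P_{d+1},\label{eq:E1}\\
\pE\big[p^2\textstyle\sum_gs_g\big]&\le\ell\,\pE[p^2]&&\text{for all }p\in\mathcal P_d,\label{eq:E2}\\
\pE\|\bA_s^\top\mathbf p\|^2&\le\beta^2\,\pE\|\mathbf p\|^2&&\text{for all }\mathbf p\in(\mathcal P_d)^N.\label{eq:E3}
\end{align}
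\end{definition}
These are linear matrix inequalities in the moments of $\pE$. If $\|\bA_T\|\le\beta$ for all $|T|\le\ell$, every probability distribution on $\Omega$ satisfies them.

\subsection{Review of sharp matrix concentration}
We need a concentration inequality whose leading term has no logarithm of the dimension. Bounds of this kind go back to Haagerup and Thorbj{\o}rnsen \cite{HT}. The following form combines the Gaussian theorem of Bandeira, Boedihardjo and van Handel with the universality theorem of Brailovskaya and van Handel.

\begin{lemma}[\cite{BBvH,BvH}]\label{lem:free}
Let $\bX=\bX_0+\sum_a\xi_a\bX_a$, where $\bX_0$ and the $\bX_a$ are deterministic symmetric $n\times n$ matrices, and the $\xi_a$ are independent and centered with variances $\nu_a^2$. Suppose that
\[
\Big\|\sum_a\nu_a^2\bX_a^2\Big\|\le1,\qquad\sum_a\nu_a^2\langle\bX_a,\bU\rangle^2\le v^2\|\bU\|_F^2\ \text{ for all }\bU,\qquad\|\xi_a\bX_a\|\le\zeta\ \text{ a.s.}
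\]
Let $\bX_{\rm free}=\bX_0\otimes1+\sum_a\nu_a\bX_a\otimes(l_a+l_a^*)$, where the $l_a$ are the creation operators on the full Fock space, so that $l_a^*l_b=\delta_{ab}1$. For $u\ge0$, with probability at least $1-2ne^{-u}$, every eigenvalue of $\bX$ is within
\[
O\big(v^{1/2}(\log n)^{3/4}+vu^{1/2}+\zeta^{1/3}u^{2/3}+\zeta u\big)
\]
of the spectrum of $\bX_{\rm free}$.
\end{lemma}

We use it only through the following consequence for tall matrices, proved in Appendix~\ref{app:tall}.

\begin{lemma}\label{lem:tall}
There is an absolute constant $C_1\ge1$ with the following property. Let $\bZ=\sum_a\xi_a\bC_a\in\R^{n_1\times n_2}$, with $\xi_a$ as above, and suppose that
\[
\|\E\bZ^\top\bZ\|\le1,\qquad\|\E\bZ\bZ^\top\|\le\gamma,\qquad\E\langle\bZ,\bU\rangle^2\le\zeta^2\|\bU\|_F^2\ \text{ for all }\bU,\qquad\|\xi_a\bC_a\|\le\zeta\ \text{ a.s.}
\]
Let $n=n_1+2n_2$ and $u\ge\log n$, and assume that $\delta:=\sqrt\gamma+C_1(\zeta u^2)^{1/3}<1$. Then $\|\bZ^\top\bZ-\E\bZ^\top\bZ\|\le4\delta$ with probability at least $1-2ne^{-u}$.
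\end{lemma}

\section{LSP and Main Results}\label{sec:main}
Dividing $\bA$ and $\by$ by $\sigma$, we describe and analyze the algorithm for $\sigma=1$. It uses constants $\alpha,\beta$ from Theorem~\ref{thm:brip}. For an accuracy $\eta$, it also uses constants $\tau=\tau(\eta)$, $\rho$, $d_0$ and $d$ from Theorem~\ref{thm:rank}.

Like GPSP, the algorithm alternates between expanding and shrinking a set of candidate blocks. The difference is in the expansion. Given a unit vector $\br$, consider
\begin{align}
\bx(s)=\beta^{-2}\bA_s^\top\sum_{i=0}^{d_0-1}\big(\bI-\beta^{-2}\bA_s\bA_s^\top\big)^i\br.\label{eq:landweber}
\end{align}
This is the result of $d_0$ gradient steps for fitting $\br$ on the support $s$. Since $\bA_s\bA_s^\top=\sum_gs_g\bF_g\bF_g^\top$ on $\Omega$, each coordinate satisfies
\begin{align}
x_j\in\mathcal P_{d_0},\qquad s_{g(j)}x_j=x_j.\label{eq:supported}
\end{align}
We call a pseudo-expectation of order $d$ with bound $\beta$ \emph{feasible for $\br$} if
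\begin{align}
\pE\|\bx(s)\|^2\le\alpha^{-2},\qquad\pE\|\bA\bx(s)-\br\|^2\le9\tau^2.\label{eq:feasible}
\end{align}
Its second moment matrix is $\bK=\pE[\bx(s)\bx(s)^\top]\succeq0$. Algorithm~\ref{alg:cover} finds a feasible point for which $\bK$ is as spread out as possible, and then searches the leading eigenspace of $\bK$.

\begin{algorithm}[ht]
\caption{$\Cover_\eta(\br)$, for $\br\ne0$}\label{alg:cover}
\begin{algorithmic}[1]
\State Among the $\pE$ feasible for $\br/\|\br\|$, maximize $\log\det(\bI+\rho\eta^{-2}\bK)$ up to an additive error of $1$. Return $\varnothing$ if no feasible point is found.
\State Let $\mathcal V$ be spanned by the $2\rho$ leading eigenvectors of $\bK$.
\State Let $\mathcal N$ be a grid that is an $\eta$-net of the ball of radius $1/\alpha$ in $\mathcal V$.
\State \Return $\{\|\br\|\,\bv:\bv\in\mathcal N\}$.
\end{algorithmic}
\end{algorithm}

For a set $U$ of blocks, let $\bc^U$ be the least squares fit of $\by$ supported on $U$, and let $\br^U=\by-\bA\bc^U$. Let $\mathrm{top}_j^H(\bz)$ be the $j$ indices $g\notin H$ with the largest $\|\bz_g\|$, or all indices outside $H$ if there are fewer than $j$. Algorithm~\ref{alg:lsp} uses two accuracies,
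\begin{align}
\eta_1=\frac1{80\beta},\qquad\tau_1=\tau(\eta_1),\qquad\eta_2=\frac{\varepsilon\tau_1}{300\beta},\qquad\tau_2=\tau(\eta_2).\label{eq:etas}
\end{align}
The set $H$ holds the blocks to which a branch has committed, and $T$ holds at most $m$ provisional blocks.

\begin{algorithm}[ht]
\caption{Lifted Subspace Pursuit (LSP)}\label{alg:lsp}
\begin{algorithmic}[1]
\Require $\bA$, $\by$ and the parameters $k,\varepsilon,\kappa,\sigma$.
\State Set $\mathcal L=\varnothing$, run \Call{Search}{$\varnothing$}, and return $\mathcal L$.
\Procedure{Search}{$H$}
\State Set $T=\varnothing$.
\While{$\br^{H\cup T}\ne0$}
\State Set $\mathcal Z=\bc^{H\cup T}+\Cover_{\eta_1}(\br^{H\cup T})$.\Comment{Expanding}
\State Form $T'=\mathrm{top}_m^H(\bz)$ for each $\bz\in\mathcal Z$.\Comment{Shrinking}
\State If some $T'$ has $\|\br^{H\cup T'}\|\le\frac12\|\br^{H\cup T}\|$, set $T=T'$. Otherwise leave the loop.
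\EndWhile
\State Add to $\mathcal L$ the vector that keeps the $k$ largest blocks of $\bc^{H\cup T}$.
\If{$\br^{H\cup T}\ne0$ and $|H|+m+1\le\min\{k+m,G\}$}
\For{$\bz\in\bc^{H\cup T}+\Cover_{\eta_2}(\br^{H\cup T})$}
\State Run \Call{Search}{$H\cup\mathrm{top}_{m+1}^H(\bz)$}.\Comment{Branching}
\EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{List recovery by LSP}
\begin{theorem}\label{thm:main}
There is $C\le(2\kappa/\varepsilon)^{O(1)}$ with the following property. Let $\bA$ be $(k,\varepsilon,\kappa,\sigma)$-perturbed, with $M\ge(2G)^C$. With probability at least $1-\exp(-N^{1/11})$, the following holds for all $\by\in\R^N$. LSP runs in time $N^{O(1)}$ and returns a list $\mathcal L$ of at most $2^C$ block $k$-sparse vectors such that
\begin{align}
\min_{\widehat{\bc}\in\mathcal L}\|\widehat{\bc}-\bc\|\le\frac C\sigma\,\|\by-\bA\bc\|\qquad\text{for every block $k$-sparse }\bc.\label{eq:main}
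\end{align}
In particular, $\mathcal L$ contains every block $k$-sparse solution of $\bA\bc=\by$.
\end{theorem}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:outline}. The signal and the observation error may both depend on $\bA$. The algorithm is not told the size of the error, and there is no condition on the magnitudes of the non-zero blocks.

The sampling rate cannot be improved by a constant factor. If $k\le G$ and $kM>N$, any $k$ blocks have a non-trivial kernel, so $\by=0$ already has infinitely many block $k$-sparse representations.

\subsection{Unique recovery and heterogeneous designs}
In the two corollaries, $C\le(2\kappa/\varepsilon)^{O(1)}$ may be larger than in Theorem~\ref{thm:main}. Both assume $M\ge(2G)^C$, and their conclusions hold for all $\by$ on an event of probability at least $1-\exp(-N^{1/12})$. They are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:unique}
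Let $\bA$ be $(k,\varepsilon,\kappa,\sigma)$-perturbed, and let $\widehat{\bc}\in\mathcal L$ have the smallest residual. Then $\|\by-\bA\widehat{\bc}\|$ is at most $C$ times the minimum in \eqref{eq:problem}. If moreover $2kM\le\rank\bP-\varepsilon N$, then $\|\widehat{\bc}-\bc\|\le C\|\by-\bA\bc\|/\sigma$ for every block $k$-sparse $\bc$.
\end{corollary}

\begin{corollary}\label{cor:designs}
Let $kM\le(1-\varepsilon)N$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\bF_g=\mu_g\mathbf 1\mathbf 1^\top+\sigma_g\bXi_g$, where $\mu_g\in\R$ and $\sigma_g>0$ are arbitrary and unknown. All entries $\xi$ of $\bXi_1,\dots,\bXi_G$ are independent, with mean $0$, variance $1$ and $\E\exp(|\xi|/\kappa)\le2$.
\item[(b)] The rows of $\bA$ are independent $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\mu$ and $\boldsymbol\Sigma\succeq\bI$ unknown. Every principal submatrix of $\boldsymbol\Sigma$ on at most $k$ blocks has norm at most $\kappa^2$. In this case put $\sigma_g=1$.
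\end{enumerate}
After centering the data and rescaling the blocks, LSP returns in time $N^{O(1)}$ a list of at most $2^C$ vectors such that, for every block $k$-sparse $\bc$,
\[
\min_{\widehat{\bc}\in\mathcal L}\ \sum_g\sigma_g^2\|\widehat{\bc}_g-\bc_g\|^2\le\frac{C^2}N\|\by-\bA\bc\|^2.
\]
\end{corollary}
Case (a) includes Gaussian blocks with any means and positive variances. It also includes Bernoulli blocks with parameters in $[p_0,1-p_0]$ and Poisson blocks with means at least $p_0$, with $\kappa$ depending only on $p_0>0$.

\subsection{Outline of the proof for Theorem~\ref{thm:main}}\label{sec:outline}
The proof has four steps. The first two are probabilistic and concern a $(k,\varepsilon,\kappa,1)$-perturbed matrix. The last two are deterministic. We begin with the conditioning of true supports.

\begin{theorem}\label{thm:brip}
There are $0<\alpha\le1\le\beta$ and $C'$, with $1/\alpha,\beta,C'\le(2\kappa/\varepsilon)^{O(1)}$, such that the following holds if $M\ge(2G)^{C'}$. With probability at least $1-\exp(-N^{1/10}/3)$,
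\begin{align}
\alpha\|\bh\|\le\|\bA\bh\|\le\beta\|\bh\|\qquad\text{for every block $\ell$-sparse }\bh.\label{eq:brip}
\end{align}
\end{theorem}
Theorem~\ref{thm:brip} is proved in Appendix~\ref{app:brip}. The ratio $\beta/\alpha$ is large and $\ell<2k$, so the guarantees quoted in the introduction do not apply. The next result is the central step.

\begin{theorem}\label{thm:rank}
For $\eta\in(0,1)$ there are $\tau>0$ and positive integers $\rho,d_0,d,C''$, with
\begin{align}
d_0<d,\qquad(1-\alpha^2/\beta^2)^{d_0}\le\tau\le\alpha\eta/2,\qquad1/\tau,\rho,d,C''\le\big(2\kappa/(\varepsilon\eta)\big)^{O(1)},\label{eq:params}
\end{align}
such that the following holds if $M\ge(2G)^{C''}$. With probability at least $1-\exp(-N^{1/10}/3)$, for every unit vector $\br$ and every $\pE$ feasible for $\br$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\bK$ satisfy
\begin{align}
\sum_{i>\rho}\lambda_i\le\eta^2.\label{eq:tail}
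\end{align}
\end{theorem}
Theorem~\ref{thm:rank} is proved in Appendix~\ref{app:rank}. A pseudo-expectation is described by $G$ matrices of size $(G+1)^d$. When the blocks are long, this is few enough parameters for a union bound over all pseudo-expectations. For a fixed one, we set aside the noise in a small fraction of the columns and filter out the rest of the matrix by a polynomial in $s$. The filter retains at least $\varepsilon N/2$ dimensions for each direction in which $\bx(s)$ varies, while the choice of $\br$ provides only $N$ degrees of freedom in total. On these columns, $\bx(s)$ can therefore vary substantially in only $O(1/\varepsilon)$ directions.

Since the feasible set is convex, \eqref{eq:tail} forces all near-solutions to lie close to one subspace of bounded dimension.

\begin{theorem}\label{thm:cover}
Assume \eqref{eq:brip} and the conclusion of Theorem~\ref{thm:rank}, with $M\ge(2G)^{C''}$ and $C''$ a large enough power of $2\kappa/(\varepsilon\eta)$. For each $\br\ne0$, $\Cover_\eta(\br)$ runs in time $N^{O(1)}$ and returns at most $2^{C''}$ vectors. Every block $\ell$-sparse $\bh$ with $\|\br-\bA\bh\|\le\tau\|\br\|$ is within $10\eta\|\br\|$ of one of them.
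\end{theorem}
Theorem~\ref{thm:cover} is proved in Appendix~\ref{app:cover}. It gives only a fixed relative accuracy, and branching once for each scale of the signal could produce an exponentially long list. The inner loop of LSP avoids this by passing, without branching, through scales that contain few blocks.

\begin{theorem}\label{thm:search}
Assume \eqref{eq:brip} and the conclusion of Theorem~\ref{thm:cover} for $\eta_1$ and $\eta_2$. For every $\by$, the recursion in LSP has depth at most $9/\varepsilon$, and each inner loop makes $O\big((m+1)\log(2(m+1)\beta/\alpha)\big)$ iterations. For every block $k$-sparse $\bc$,
\[
\min_{\widehat{\bc}\in\mathcal L}\|\widehat{\bc}-\bc\|\le\frac{2(1+1/\tau_2)}\alpha\,\|\by-\bA\bc\|.
\]
\end{theorem}
Theorem~\ref{thm:search} is proved in Appendix~\ref{app:search}.

To deduce Theorem~\ref{thm:main}, note from \eqref{eq:etas} and \eqref{eq:params} that $1/\eta_1$, $1/\eta_2$ and $1/\tau_2$ are at most $(2\kappa/\varepsilon)^{O(1)}$. Take $C$ to be a large enough power of $2\kappa/\varepsilon$. The events of Theorem~\ref{thm:brip} and of Theorem~\ref{thm:rank} for $\eta_1$ and $\eta_2$ then hold together with probability at least $1-\exp(-N^{1/11})$. On this event, Theorems~\ref{thm:cover} and~\ref{thm:search} give \eqref{eq:main} and show that the recursion has at most $2^C\le N$ nodes. Each node adds one vector to $\mathcal L$ and takes time $N^{O(1)}$. This proves Theorem~\ref{thm:main}.

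\section{Relations to Other Algorithms}\label{sec:relations}
\subsection{Feature inclusion: one projection vs.\ products of projections}
GPSP scores a block by $\|\proj(\br,\bF_g)\|$, the length of the projection of the residual onto its column space. If each block has orthonormal columns and $d_0=1$, then \eqref{eq:landweber} gives
\[
\langle\br,\bA\bx(s)\rangle=\beta^{-2}\sum_gs_g\|\proj(\br,\bF_g)\|^2.
\]
This is linear in $s$, and the criterion of GPSP maximizes it over supports of a given size. For larger $d_0$, the coefficients involve $\br$ projected successively onto several blocks. LSP can thus be read as a higher-order version of the subspace projection criterion, which the ablation study in \cite{HLL} identifies as the main source of the accuracy of GPSP.

Several ingredients have precedents. Eliminating the coefficients and relaxing only the support appears in \cite{PWE}. Choosing a spread-out pseudo-distribution so as to capture all solutions is the approach of \cite{KKK,RY} to list-decodable regression, and our use of $\log\det$ follows the Kiefer--Wolfowitz theorem on optimal design \cite{KW}. Setting aside a group of columns and projecting away the others comes from \cite{RV}.

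The usual analysis of a moment relaxation finds a low-degree certificate that the data determine the unknown. Here that would resemble certifying a restricted isometry, for which there are average-case hardness results \cite{WBP}. Theorem~\ref{thm:rank} needs no such certificate, because $\bx(s)$ is generated from the single vector $\br$ and the number of unknown moments does not grow with $M$.

\subsection{Correlated blocks: convex relaxation vs.\ LSP}
No fixed oversampling factor makes $\ell_2/\ell_1$ minimization succeed on all perturbed matrices, even when all blocks have the same distribution.

\begin{example}\label{ex:convex}
Fix $\nu\ge3$ and put $a=7\sqrt\nu$. Let $k$ be even, $N=\nu kM$ and $G\ge(1+10\nu)k$, with $M$ as in Corollary~\ref{cor:unique} for $\varepsilon=1/3$ and $\kappa=5a$. Let the blocks of $\overline{\bA}$ have independent $\mathcal N(0,a^2/N)$ entries, except that block $2i$ is a copy of block $2i-1$ for $i\le k/2$. Let $\bA=\overline{\bA}+\bXi/\sqrt N$ with $\bXi$ standard Gaussian. The following estimates hold with high probability by the standard bounds on Gaussian singular values \cite{DS}.

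First, $\|\overline{\bA}_T\|\le5a$ for all $|T|\le k$. So Corollary~\ref{cor:unique} applies conditionally on $\overline{\bA}$, and LSP recovers every block $k$-sparse signal.

Now let $\bc_{2i-1}=-\bc_{2i}=\be_1$ for $i\le k/2$, with the other blocks zero. Then $\by=\bA\bc=\bXi\bc/\sqrt N$ has norm at most $2\sqrt k$. Take a set $U$ of $\lceil9\nu k\rceil$ blocks outside the support. The matrix $\bA_U$ has at least $9N$ columns, so its $N$-th singular value is at least $a$. Hence $\by=\bA\bz$ for some $\bz$ supported on $U$ with
\[
\sum_g\|\bz_g\|\le\sqrt{10\nu k}\cdot\frac{2\sqrt k}a<k=\sum_g\|\bc_g\|.
\]
Thus $\ell_2/\ell_1$ minimization does not return $\bc$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
For polynomially long blocks, a random perturbation of any fixed relative size makes block sparse recovery tractable for all observations. This holds down to $(1+\varepsilon)kM$ rows, about half the number needed for uniqueness. The conditioning of the unperturbed matrix affects the required block length, the list size and the stability constant, but not the sampling rate.

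The result concerns polynomial-time solvability. The exponent $C$ is large, and we do not propose LSP as a practical replacement for GPSP. We do not know the smallest admissible block length, or whether its dependence on $G$ can be made logarithmic. The theorem also does not cover the feature matrices of PDE identification, where noise in the data does not perturb the entries independently.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:tall}}\label{app:tall}
\begin{proof}
Define
\[
\widetilde{\bZ}=\begin{bmatrix}\bZ\\(\bI-\E\bZ^\top\bZ)^{1/2}\end{bmatrix},\qquad\bX=\begin{bmatrix}0&\widetilde{\bZ}\\\widetilde{\bZ}^\top&\bI\end{bmatrix}.
\]
Since $\delta<1$, we have $\gamma\le1$ and $\zeta u^2\le1$. Lemma~\ref{lem:free} applies to $\bX$ with $v=\sqrt2\zeta$. As $u\ge\log n\ge1$, its error term is at most $C_1(\zeta u^2)^{1/3}$.

In $\bX_{\rm free}$, the block $\widetilde{\bZ}$ is replaced by $V+V'$, where
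\[
V=\begin{bmatrix}\sum_a\nu_a\bC_a\otimes l_a\\(\bI-\E\bZ^\top\bZ)^{1/2}\otimes1\end{bmatrix},\qquad V'=\begin{bmatrix}\sum_a\nu_a\bC_a\otimes l_a^*\\0\end{bmatrix}.
\]
The relations $l_a^*l_b=\delta_{ab}1$ give $V^*V=1$ and $\|V'\|^2=\|\E\bZ\bZ^\top\|\le\gamma$. For an isometry $V$, the spectrum of $\left[\begin{smallmatrix}0&V\\V^*&1\end{smallmatrix}\right]$ lies in $\{0,\phi,1-\phi\}$, where $\phi=(1+\sqrt5)/2$. So, with the stated probability, every eigenvalue of $\bX$ is within $\delta$ of this set.

Each eigenvalue $\omega$ of $\widetilde{\bZ}^\top\widetilde{\bZ}$ gives an eigenvalue $\lambda=(1+\sqrt{1+4\omega})/2\ge1$ of $\bX$. Since $\delta<1$, we must have $|\lambda-\phi|\le\delta$. Then
\[
|\omega-1|=|\lambda^2-\lambda-1|=|\lambda-\phi|\,|\lambda+\phi-1|\le4\delta.
\]
Finally, $\widetilde{\bZ}^\top\widetilde{\bZ}-\bI=\bZ^\top\bZ-\E\bZ^\top\bZ$.
\end{proof}

\section{Proof of Theorem~\ref{thm:brip}}\label{app:brip}
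We first set up tools that are also used in Appendix~\ref{app:rank}. We have $N\ge M$. By the assumption on $M$, we may take $N$ to exceed any fixed power of $G$ and of the constants introduced below. This is what ``$N$ large'' means.

\paragraph{Truncation.}
With probability at least $1-2N^3\exp(-N^{1/4})$, all entries satisfy $|\xi_{ij}|\le\kappa N^{1/4}$. Conditionally on this event they remain independent, and for $N$ large their first two moments change by at most $N^{-2}$. We move the conditional means into $\overline{\bA}$, which changes it by at most $1/N$ in norm. We may therefore assume that
\begin{align}
\E\xi_{ij}=0,\qquad\tfrac12\le\E\xi_{ij}^2\le4\kappa^2,\qquad|\xi_{ij}|\le2\kappa N^{1/4},\qquad\|\overline{\bA}_T\|\le2\kappa\ \text{ for }|T|\le2k.\label{eq:trunc}
\end{align}
Under \eqref{eq:trunc}, it suffices to prove Theorems~\ref{thm:brip} and~\ref{thm:rank} with failure probability $\exp(-N^{1/10}/2)$.

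\paragraph{Groups of columns.}
Given an integer $q\ge36$, partition the columns into $q$ groups, each containing at most $2M/q$ columns of every block. For a group $J$, let $\bG_J$ agree with $\bP\bXi/\sqrt N$ on the columns in $J$ and vanish elsewhere. Then $\bA^J:=\bA-\bG_J$ is independent of $\bG_J$. We write $\E_J$ for expectation conditional on $\bA^J$.

\paragraph{Lifting.}
Let $\mathcal R_D$ be the set of tuples $R=(\bR_1,\dots,\bR_G)$ of symmetric $D\times D$ matrices with
\[
0\preceq\bR_g\preceq\bI,\qquad\sum_g\bR_g^2\preceq\ell\,\bI.
\]
For a block matrix $\bU=[\bU_1,\dots,\bU_G]$, put $\bU[R]=[\bU_1\otimes\bR_1,\dots,\bU_G\otimes\bR_G]$. For a symmetric matrix $\bB$ on $\R^N\otimes\R^D$, define the $D\times D$ matrix
\[
\Theta(\bB)=\frac1N\sum_{i=1}^N(\bP\be_i\otimes\bI)^\top\bB\,(\bP\be_i\otimes\bI).
\]

\begin{lemma}\label{lem:group}
Let $D\le\sqrt N$ and $R\in\mathcal R_D$, and let $\bB$ be a function of $\bA^J$ with $0\preceq\bB\preceq\bI$. Put $\mathbf Q=\bG_J[R]^\top\bB\,\bG_J[R]$. Then $\E_J\mathbf Q\preceq4\kappa^2\bI$, and for $\bw=\sum_j\be_j\otimes\bw_j$,
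\begin{align}
\bw^\top(\E_J\mathbf Q)\bw\ge\frac12\sum_{j\in J}\big\langle\bR_{g(j)}\bw_j,\Theta(\bB)\bR_{g(j)}\bw_j\big\rangle.\label{eq:mean}
\end{align}
For $N$ large, $\|\mathbf Q-\E_J\mathbf Q\|\le24\kappa^2/\sqrt q$ with probability at least $1-N^3\exp(-N^{1/10})$.
\end{lemma}
\begin{proof}
By independence,
\[
\bw^\top(\E_J\mathbf Q)\bw=\frac1N\sum_{j\in J}\sum_{i=1}^N\E\xi_{ij}^2\,\big\|\bB^{1/2}(\bP\be_i\otimes\bR_{g(j)}\bw_j)\big\|^2,
\]
which gives both bounds on the mean. Conditionally on $\bA^J$, apply Lemma~\ref{lem:tall} to
\[
\bZ=\frac{\bB^{1/2}\bG_J[R]}{2\kappa}=\sum_{j\in J}\sum_i\xi_{ij}\,\frac{\bB^{1/2}(\bP\be_i\be_j^\top\otimes\bR_{g(j)})}{2\kappa\sqrt N}.
\]
We have $\E_J\bZ^\top\bZ\preceq\bI$, and
\[
\|\E_J\bZ\bZ^\top\|\le\frac1N\Big\|\sum_{j\in J}\bR_{g(j)}^2\Big\|\le\frac{2\ell M}{qN}\le\frac2q.
\]
Each summand of $\bZ$ has norm at most $N^{-1/4}$. The matrices $\be_i\be_j^\top\otimes\bR_{g(j)}$ are mutually orthogonal with squared Frobenius norm at most $D$, so $\E_J\langle\bZ,\bU\rangle^2\le(D/N)\|\bU\|_F^2$. We can therefore take $\zeta=N^{-1/4}$ and $u=N^{1/10}$. For $N$ large, $\delta=\sqrt{2/q}+C_1N^{-1/60}\le1.5/\sqrt q<1$ and $2n\le N^3$. Since $\mathbf Q=4\kappa^2\bZ^\top\bZ$, the claim follows.
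\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:brip}]
Take $q=q_0:=\lceil(200\kappa^2/\varepsilon)^2\rceil$ and $D=1$, so that $24\kappa^2/\sqrt q\le\varepsilon/8$. For each $T$ with $|T|\le\ell$, let $R$ be the indicator of $T$. For each group $J$, apply Lemma~\ref{lem:group} twice: with $\bB=\bI$, and with $\bB$ the projection onto the orthogonal complement of the column space of $(\bA^J)_T$. There are at most $2^{G+1}q_0$ events, and they all hold with probability at least $1-\exp(-N^{1/10}/2)$.

The first choice gives $\|(\bG_J)_T\|\le3\kappa$. The groups are disjoint, so $\|\bA_T\|\le\beta:=2\kappa+3\kappa\sqrt{q_0}$.

For the second choice, $\Theta(\bB)=\tr(\bP\bB)/N\ge\varepsilon/2$ by \eqref{eq:ell}. If $\bh$ is supported on $T$, then
\[
\|\bA\bh\|^2\ge\|\bB\bA\bh\|^2=\|\bB\bG_J\bh\|^2\ge\Big(\frac\varepsilon4-\frac\varepsilon8\Big)\sum_{j\in J}h_j^2.
\]
Averaging over $J$ gives \eqref{eq:brip} with $\alpha^2=\varepsilon/(8q_0)$.
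\end{proof}

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
\begin{proof}
Put $b=(\beta+3\kappa)^2$. Choose first an integer $q\ge36$, and then $0<\tau\le\alpha\eta/2$ and an integer $t\ge1$, so that
\begin{align}
\frac8\varepsilon\left[\frac{25\kappa^2}{\alpha^2\sqrt q}+q\Big(18\tau^2+\frac{2b\alpha^{-2}+1}t\Big)\right]\le\eta^2.\label{eq:choice}
\end{align}
Set
\[
d_0=\lceil\beta^2\alpha^{-2}\log(1/\tau)\rceil,\qquad d=d_0+t,\qquad\rho=\lceil4q/\varepsilon\rceil,\qquad D=(G+1)^d.
\]
These choices can be made to satisfy \eqref{eq:params}. Take $C''$ so large that $GD^2\le N^{1/20}$ and $N$ is large. We work under \eqref{eq:trunc}, with the columns split into $q$ groups.

\paragraph{Step 1: an event that is uniform over $\mathcal R_D$.}
For a group $J$ and $R\in\mathcal R_D$, define matrices on $\R^N\otimes\R^D$ by
\[
\bW=\bA^J[R]\,\bA^J[R]^\top,\qquad\bY=\varphi(\bW),\qquad\bB=\bY\big(\bI+t\,\bY(\bI_N\otimes\be_1\be_1^\top)\bY\big)^{-1}\bY,
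\]
where $\varphi(\lambda)=\max\{1-\lambda/b,0\}^t$. They depend only on $R$ and $\bA^J$, and $0\preceq\bB\preceq\bY^2\preceq\bI$. We record three properties:
\begin{align}
\|\bY\bA^J[R]\|^2&\le\max_{\lambda\ge0}\lambda\varphi(\lambda)^2\le b/t,\label{eq:filter}\\
\bv^\top\bB\bv&=\min_{\bu\in\R^N}\Big\{\|\bY(\bv-\bu\otimes\be_1)\|^2+\|\bu\|^2/t\Big\},\label{eq:ridge}\\
\tr\Theta(\bY^2-\bB)&\le1.\label{eq:loss}
\end{align}
Here \eqref{eq:ridge} is the formula for the value of a ridge regression. Inequality \eqref{eq:loss} holds because $\bY^2-\bB$ is positive semidefinite, with norm at most $1$ and rank at most $N$.

We claim that, with probability at least $1-\exp(-N^{1/10}/2)$,
\begin{align}
\|\mathbf Q-\E_J\mathbf Q\|\le25\kappa^2/\sqrt q\label{eq:uniform}
\end{align}
for all $J$ and all $R\in\mathcal R_D$, where $\mathbf Q$ is either $\bG_J[R]^\top\bB\,\bG_J[R]$ or $\bG_J[R]^\top\bG_J[R]$.

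By \eqref{eq:trunc}, $\|\bA^J\|$ and $\|\bG_J\|$ are always at most $N^2$. The map $\bW\mapsto\varphi(\bW)$ is $(t/b)$-Lipschitz in the Frobenius norm on positive semidefinite matrices, and $\bU\mapsto(\bI+\bU)^{-1}$ is $1$-Lipschitz there. Hence both maps $R\mapsto\mathbf Q-\E_J\mathbf Q$ are $N^{C_0}$-Lipschitz for an absolute constant $C_0$. The set $\mathcal R_D$ lies in a ball of radius $\sqrt{GD}$ in dimension $GD^2$. It therefore contains a deterministic $N^{-C_0-1}$-net with at most $N^{(C_0+2)GD^2}$ points. Apply Lemma~\ref{lem:group} at each of them. Since $GD^2\le N^{1/20}$, a union bound proves the claim.

Assume \eqref{eq:uniform} from now on. In particular $\|\bG_J[R]\|\le3\kappa$ for all $J$ and $R$. The rest of the proof is deterministic, so $\br$ and $\pE$ may depend on $\bA$.

\paragraph{Step 2: a pseudo-expectation gives a point of $\mathcal R_D$.}
Let $\pE$ be feasible for a unit vector $\br$. Equip $\mathcal P_d$ with the form $\langle p,p'\rangle=\pE[pp']$, and let $\mathcal H$ be its quotient by the null space. Write $[p]$ for the class of $p$, and use the same notation coordinatewise for vectors of polynomials. Since $\dim\mathcal H\le D$, we can identify $\mathcal H$ isometrically with a subspace of $\R^D$ so that $[1]=\be_1$.

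For $p\in\mathcal P_d$, the functions $s_gp^2$ and $(1-s_g)p^2$ are squares of elements of $\mathcal P_{d+1}$. Thus $0\le\pE[s_gp^2]\le\pE[p^2]$. It follows that
\[
\langle[p],\bS_g[p']\rangle=\pE[s_gpp']
\]
defines an operator $0\preceq\bS_g\preceq\bI$ on $\mathcal H$, which we extend by zero to $\R^D$. By definition,
\begin{align}
\bS_g[p]=[s_gp]\qquad\text{for }p\in\mathcal P_{d-1}.\label{eq:mult}
\end{align}
Put $\bR_g=\bS_g^{1/2}$. Then $R\in\mathcal R_D$ by \eqref{eq:E2}, and $\|\bA[R]\|\le\beta$ by \eqref{eq:E3}.

Fix a group $J$. We have $\|\bW\|\le(\beta+3\kappa)^2=b$, so $\bY=(\bI-\bW/b)^t$. Define the matrix polynomial
\[
Y(s)=\big(\bI-\bA^J_s(\bA^J_s)^\top/b\big)^t.
\]
Since $d=d_0+t$, applying \eqref{eq:mult} $t$ times gives
\begin{align}
\bY(\bv\otimes[p])=[\,p(s)Y(s)\bv\,]\qquad\text{for }\bv\in\R^N,\ p\in\mathcal P_{d_0}.\label{eq:Ymult}
\end{align}

\paragraph{Step 3: the filter removes at most $\ell M$ dimensions.}
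Let $\mathcal H_0$ be the image of $\mathcal P_{d_0}$ in $\mathcal H$. We show that
\begin{align}
\langle[p],\Theta(\bY^2)[p]\rangle\ge\frac\varepsilon2\|[p]\|^2\qquad\text{for }p\in\mathcal P_{d_0}.\label{eq:room}
\end{align}
Let $\Lambda_s=\mathrm{diag}(s_1\bI_M,\dots,s_G\bI_M)$. The matrices $\bA^J_s(\bA^J_s)^\top$ and $(\bA^J_s)^\top\bA^J_s$ have the same non-zero eigenvalues. So, for every $s\in\Omega$,
\begin{align}
\tr\big(\bI-Y(s)^2\big)=M\sum_gs_g-\Big\|\big(\bI-(\bA^J_s)^\top\bA^J_s/b\big)^t\Lambda_s\Big\|_F^2.\label{eq:trace}
\end{align}
Since $\bA^J_s=\bA^J\Lambda_s$ and $\Lambda_s^2=\Lambda_s$, the entries of the matrix inside the norm belong to $\mathcal P_{t+1}$. Their products with $p$ belong to $\mathcal P_{d+1}$. Multiplying \eqref{eq:trace} by $p^2$ and using \eqref{eq:E1} and \eqref{eq:E2}, we get
\[
\pE\big[p^2\tr(\bI-Y(s)^2)\big]\le\ell M\|[p]\|^2.
\]
By \eqref{eq:Ymult}, the left-hand side is the trace of the $N\times N$ matrix $\bU_p=(\bI\otimes[p])^\top(\bI-\bY^2)(\bI\otimes[p])$, which is positive semidefinite. Hence
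\[
N\langle[p],\Theta(\bY^2)[p]\rangle=\rank\bP\cdot\|[p]\|^2-\tr(\bP\bU_p)\ge(\rank\bP-\ell M)\|[p]\|^2,
\]
and \eqref{eq:room} follows from \eqref{eq:ell}.

Compress the positive semidefinite matrix $\Theta(\bB)$ to $\mathcal H_0$, and let $\mathcal E_J\subseteq\mathcal H_0$ be the span of the eigenvectors with eigenvalue below $\varepsilon/4$. By \eqref{eq:room}, the form $\Theta(\bY^2-\bB)$ is at least $\varepsilon/4$ on unit vectors of $\mathcal E_J$. So \eqref{eq:loss} and the definition of $\mathcal E_J$ give
\begin{align}
\dim\mathcal E_J\le\frac4\varepsilon,\qquad\langle\bv,\Theta(\bB)\bv\rangle\ge\frac\varepsilon4\dist(\bv,\mathcal E_J)^2\quad\text{for }\bv\in\mathcal H_0.\label{eq:EJ}
\end{align}

\paragraph{Step 4: the coordinates in $J$ are close to $\mathcal E_J$.}
Put $\bw_j=[x_j]$ and $\bw=\sum_j\be_j\otimes\bw_j$. By \eqref{eq:supported} and \eqref{eq:mult}, we have $\bw_j\in\mathcal H_0$ and $\bR_{g(j)}\bw_j=\bw_j$. Thus $\bA[R]\bw=[\bA\bx(s)]$, and \eqref{eq:feasible} says that
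\[
\|\bw\|\le1/\alpha,\qquad\|\bA[R]\bw-\br\otimes\be_1\|\le3\tau.
\]
Write
\[
\bG_J[R]\bw-\br\otimes\be_1=(\bA[R]\bw-\br\otimes\be_1)-\bA^J[R]\bw,
\]
and let $\mathbf Q=\bG_J[R]^\top\bB\,\bG_J[R]$. Taking $\bu=\br$ in \eqref{eq:ridge} and using \eqref{eq:filter}, we obtain
\[
\bw^\top\mathbf Q\bw\le18\tau^2+\frac{2b\alpha^{-2}+1}t.
\]
On the other hand, $\mathbf Q$ and $\E_J\mathbf Q$ involve only the coordinates in $J$. So \eqref{eq:mean}, \eqref{eq:uniform} and \eqref{eq:EJ} give
\[
\bw^\top\mathbf Q\bw\ge\frac\varepsilon8\sum_{j\in J}\dist(\bw_j,\mathcal E_J)^2-\frac{25\kappa^2}{\sqrt q}\sum_{j\in J}\|\bw_j\|^2.
\]
Let $\mathcal E=\sum_J\mathcal E_J$, which has dimension at most $\rho$. Summing over the $q$ groups and using \eqref{eq:choice}, we find $\sum_j\dist(\bw_j,\mathcal E)^2\le\eta^2$.

The matrix $\bK$ is the Gram matrix of the vectors $\bw_j$. It is therefore the sum of a positive semidefinite matrix of rank at most $\rho$ and a positive semidefinite matrix of trace at most $\eta^2$. This proves \eqref{eq:tail}.
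\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}
\begin{proof}
We may assume $\|\br\|=1$. If $s\in\Omega$ is the indicator of $T$, summing the series \eqref{eq:landweber} gives
\[
\bx(s)_T=\big(\bI-(\bI-\beta^{-2}\bA_T^\top\bA_T)^{d_0}\big)\bA_T^\dagger\br,\qquad\br-\bA\bx(s)=(\bI-\beta^{-2}\bA_T\bA_T^\top)^{d_0}\br.
\]
By \eqref{eq:brip}, $\|\bx(s)\|\le1/\alpha$ and $\|\br-\bA\bx(s)\|\le1$ for all $s\in\Omega$.

Let $\bh$ be as in the statement, with support $T$ and indicator $s^*$, and put $\bx^*=\bx(s^*)$. The component of $\br$ orthogonal to the range of $\bA_T$ has norm at most $\tau$, and $\|\bA_T^\dagger\br-\bh_T\|\le\tau/\alpha$. With \eqref{eq:params}, this gives
\begin{align}
\|\br-\bA\bx^*\|\le2\tau,\qquad\|\bx^*-\bh\|\le2\tau/\alpha\le\eta.\label{eq:xstar}
\end{align}
In particular, evaluation at $s^*$ is feasible for $\br$.

\paragraph{Solving the program.}
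The unknowns are the moments $\pE\prod_{g\in I}s_g$ with $1\le|I|\le\min\{\ell,2d+2\}$. Their number $n$ is at most $(G+1)^{2d+2}\le N$. They lie in $[-1,1]$ by \eqref{eq:E1} and the Cauchy--Schwarz inequality. The constraint matrices have size $N^{O(1)}$ and can be formed in time $N^{O(1)}$.

Evaluations at $0$ and at the indicators of these sets $I$ are the vertices of a non-degenerate lattice simplex, whose volume is at least $1/n!$. Mixing any point of this simplex, with weight $\tau^2$, into the evaluation at $s^*$ gives a feasible point. So whenever some $\bh$ as above exists, the feasible set has volume at least $\tau^{2n}/n!$. On this set the objective is concave, with values in $[0,\rho/(\eta\alpha)^2]$. The ellipsoid method \cite{GLS} therefore finds a feasible point within $1$ of the maximum in a prescribed number $N^{O(1)}$ of operations. We stop it after that number in all cases.

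The grid $\mathcal N$ can be taken to have at most $O(\sqrt\rho/(\alpha\eta))^{2\rho}\le2^{C''}\le N$ points.

\paragraph{Covering.}
Let $\bK$ be the computed matrix and put $\theta=\eta^2/\rho$. By \eqref{eq:tail},
\[
\sum_i\frac{\lambda_i}{\theta+\lambda_i}\le2\rho,\qquad\lambda_{2\rho+1}\le\theta.
\]
Put $w=1/(4\rho)$ and $\Phi=(\bx^*)^\top(\theta\bI+\bK)^{-1}\bx^*$. The matrix $\bK'=(1-w)\bK+w\,\bx^*(\bx^*)^\top$ also comes from a feasible point. By near-optimality and the determinant formula for a rank-one update,
\begin{align*}
1&\ge\log\det(\bI+\bK'/\theta)-\log\det(\bI+\bK/\theta)\\
&\ge\sum_i\log\Big(1-\frac{w\lambda_i}{\theta+\lambda_i}\Big)+\log(1+w\Phi)\ \ge\ -1+\log(1+w\Phi).
\end{align*}
The last step uses $\log(1-z)\ge-2z$ for $0\le z\le1/2$. Hence $\Phi\le4(e^2-1)\rho\le26\rho$, and
\[
\dist(\bx^*,\mathcal V)^2\le(\theta+\lambda_{2\rho+1})\Phi\le52\eta^2.
\]
The projection of $\bx^*$ onto $\mathcal V$ has norm at most $1/\alpha$, so it is within $\eta$ of $\mathcal N$. Together with \eqref{eq:xstar}, this gives $\dist(\bh,\mathcal N)\le(2+\sqrt{52})\eta\le10\eta$.
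\end{proof}

\section{Proof of Theorem~\ref{thm:search}}\label{app:search}
Every call of \textsc{Search} has $|H|\le k+m$. By \eqref{eq:etas} and \eqref{eq:params}, we have $\tau_1\le1/4$ and $\tau_2\le\tau_1/2$. We first analyze the inner loop.

\begin{lemma}\label{lem:inner}
Let $e_H$ be the minimum of $\|\by-\bA\bz\|$ over all $\bz$ with at most $m$ non-zero blocks outside $H$. The inner loop makes $O\big((m+1)\log(2(m+1)\beta/\alpha)\big)$ iterations, and its final set $T$ satisfies $\tau_1\|\br^{H\cup T}\|\le e_H$.
\end{lemma}
\begin{proof}
Let $\bz^*$ attain the minimum, and let $T^*$ be the part of its support outside $H$. For any set $T$ occurring in the loop, write $\br=\br^{H\cup T}$ and $\bh=\bz^*-\bc^{H\cup T}$. Then $\bh$ has at most $|H|+2m\le\ell$ non-zero blocks, and $\|\br-\bA\bh\|=e_H\le\|\br\|$.

Suppose that $e_H<\tau_1\|\br\|$. By Theorem~\ref{thm:cover}, some $\bz\in\mathcal Z$ has $\|\bz-\bz^*\|\le10\eta_1\|\br\|$. Let $T'=\mathrm{top}_m^H(\bz)$. We have $\|\bz_{T^*\setminus T'}\|\le\|\bz_{T'\setminus T^*}\|$, and $\bz^*$ vanishes on $T'\setminus T^*$. Hence $\|\bz^*_{T^*\setminus T'}\|\le20\eta_1\|\br\|$, and
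\[
\|\br^{H\cup T'}\|\le e_H+20\beta\eta_1\|\br\|\le\tfrac12\|\br\|.
\]
So the loop does not end at this $T$, which proves the second claim.

For the first claim, let $u(T)$ be the largest of $e_H$ and the numbers $\|\bz^*_g\|$ with $g\in T^*\setminus T$. It takes at most $m+1$ values. For $g\in T^*\setminus T$ we have $\alpha\|\bz^*_g\|\le\alpha\|\bh\|\le\|\bA\bh\|\le2\|\br\|$. Comparing also with the restriction of $\bz^*$ to $H\cup T$, we get
\[
\tfrac\alpha2\,u(T)\le\|\br^{H\cup T}\|\le(1+\beta\sqrt m)\,u(T).
\]
Every update at least halves the residual, and the loop ends if it vanishes. Thus each value of $u$ occurs $O(\log(2(m+1)\beta/\alpha))$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
A node at depth $i$ has $|H|=i(m+1)\le k+m$. Since $m+1>\varepsilon k/8$, this gives $i\le9/\varepsilon$. The iteration count is in Lemma~\ref{lem:inner}.

Fix a block $k$-sparse $\bc$ with support $S$, and put $e=\|\by-\bA\bc\|$. Call a node $H$ at depth $i$ \emph{good} if $|H\setminus S|\le i\varepsilon(m+1)/11$. The root is good. At a good node $|H\setminus S|\le m$. Let $T$ be the final set of its inner loop, and write $\br=\br^{H\cup T}$ and $\bh=\bc-\bc^{H\cup T}$. Then $\bh$ is supported on $S\cup H\cup T$, which has at most $k+2m\le\ell$ elements, and $\|\br-\bA\bh\|=e$.

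We claim that a good node with $e<\tau_2\|\br\|$ has a good child. Let $\lambda$ be the $(m+1)$-th largest of the numbers $\|\bc_g\|$ with $g\notin H$, or $0$ if there are at most $m$ such indices. Keeping the blocks of $\bc$ in $H$ and its $m$ largest other blocks shows that $e_H\le e+\beta\sqrt k\,\lambda$. By Lemma~\ref{lem:inner} and $\tau_2\le\tau_1/2$,
\begin{align}
0<\|\br\|\le2\beta\sqrt k\,\lambda/\tau_1.\label{eq:scale}
\end{align}
In particular $\lambda>0$, so $|S\setminus H|\ge m+1$. Therefore $|H|+m+1\le|H\cup S|\le\min\{k+m,G\}$, and the node branches.

By Theorem~\ref{thm:cover}, one branch has $\|\bz-\bc\|\le10\eta_2\|\br\|$. Let $\Delta=\mathrm{top}_{m+1}^H(\bz)$ and $f=|\Delta\setminus S|$. At least $f$ indices of $\mathrm{top}_{m+1}^H(\bc)$ lie outside $\Delta$. Pair each $g\in\Delta\setminus S$ with a different such index $g'$. Since $\bc_g=0$, $\|\bc_{g'}\|\ge\lambda$ and $\|\bz_g\|\ge\|\bz_{g'}\|$, we have
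\[
\|\bz_g-\bc_g\|+\|\bz_{g'}-\bc_{g'}\|\ge\lambda.
\]
Hence $f\lambda^2/2\le100\eta_2^2\|\br\|^2$. By \eqref{eq:scale} and \eqref{eq:etas},
\[
f\le\frac{800\eta_2^2\beta^2k}{\tau_1^2}\le\frac{\varepsilon^2k}{88}\le\frac{\varepsilon(m+1)}{11}.
\]
So the child $H\cup\Delta$ is good, which proves the claim.

A good node of maximal depth must therefore have $\tau_2\|\br\|\le e$. At that node, \eqref{eq:brip} gives
\[
\|\bc-\bc^{H\cup T}\|\le\frac{\|\br\|+e}\alpha\le\frac{1+1/\tau_2}\alpha\,e.
\]
The vector added to $\mathcal L$ is a nearest block $k$-sparse vector to $\bc^{H\cup T}$, so its distance from $\bc$ is at most twice this bound.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:unique} and~\ref{cor:designs}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:unique}]
Let $\sigma=1$ and let $\bc$ be block $k$-sparse. Take $\bc'\in\mathcal L$ attaining the minimum in \eqref{eq:main}. The difference $\bc'-\bc$ is block $2k$-sparse, so \eqref{eq:brip} gives $\|\bA(\bc'-\bc)\|\le\sqrt2\beta\|\bc'-\bc\|$. With $C$ from Theorem~\ref{thm:main},
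\[
\|\by-\bA\widehat{\bc}\|\le\|\by-\bA\bc'\|\le(1+\sqrt2\beta C)\|\by-\bA\bc\|.
\]
This is the first claim. Under the additional assumption, $\bA$ is also $(2k,\varepsilon,2\kappa,1)$-perturbed. Theorem~\ref{thm:brip} for these parameters gives $\alpha'\ge(2\kappa/\varepsilon)^{-O(1)}$ with
\[
\alpha'\|\widehat{\bc}-\bc\|\le\|\by-\bA\widehat{\bc}\|+\|\by-\bA\bc\|,
\]
and the second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
Let $\bP=\bI-\mathbf 1\mathbf 1^\top/N$. It removes the means and does not increase residuals. For $N$ large, $kM\le\rank\bP-\varepsilon N/2$.

(a) We have $\bP\bF_g=\sigma_g\bP\bXi_g$. Apply Bernstein's inequality to the column means of $\bXi_g$ and, after the truncation of Appendix~\ref{app:brip}, to $\|\bXi_g\|_F^2$. It shows that $\frac14\le\|\bP\bXi_g\|_F^2/(NM)\le4$ for all $g$, except with probability $\exp(-N^{1/11})$. Let $\widehat\sigma_g$ be the largest integer power of $2$ not exceeding $\|\bP\bF_g\|_F/(2\sqrt{NM})$. Then $1\le\sigma_g/\widehat\sigma_g<8$, so the vector $(\widehat\sigma_g)$ is one of at most $3^G$ deterministic vectors.

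For each of these vectors, the matrix with blocks $\bP\bF_g/(\widehat\sigma_g\sqrt N)$ is $(k,\varepsilon/2,8\kappa,1)$-perturbed, with $\overline{\bA}=0$. By a union bound, Theorem~\ref{thm:main} holds for all of them. Apply it with observation $\bP\by$ to the signal with blocks $\widehat\sigma_g\sqrt N\bc_g$, and undo the scaling.

(b) We can write $\bP\bA=\bP\bA'+\bP\bXi$, where $\bA'$ has independent $\mathcal N(0,\boldsymbol\Sigma-\bI)$ rows and $\bXi$ is an independent standard Gaussian matrix. By \cite{DS}, $\|\bA'_T\|\le3\kappa\sqrt N$ for all $|T|\le k$, except with probability $2^Ge^{-N/2}$. Conditionally on such an $\bA'$, the matrix $\bP\bA/\sqrt N$ is $(k,\varepsilon/2,3\kappa,1)$-perturbed. Apply Theorem~\ref{thm:main} with observation $\bP\by/\sqrt N$.
\end{proof}

\end{document}
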